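# Identifying Directed Networks That Rewire in Every Window from Second-Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The hidden topology of a directed network can be inferred from covariances of nodal signals when the input variances change from one time window to the next. The standard guarantees require the whole topology to stay fixed over two or more windows, which a large network rarely does. This paper determines how much persistence is actually needed. In a linear structural equation model with $N$ nodes, let each node change its incoming links at its own unknown times. The sequence of networks is shown to be globally identifiable if each node holds its links for two windows when its input variances are known, and for three windows when they are not. In the second case the usual permutation ambiguity remains, and a standard bound on feedback removes it. The result holds for all graphs and all edge weights, for almost all variances, and in all but the first two and last two of any $M\ge 30N$ windows. No two windows need share a topology. Neither holding time can be lowered, and with known variances a horizon linear in $N$ is necessary. An exact recursive tracker is also given for known variances.

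## I. Introduction

Interactions among genes, brain regions or financial assets are seldom observed directly and must be inferred from signals measured at the nodes. Linear structural equation models (SEMs) describe such interactions, including their direction and any feedback. One covariance matrix does not determine an unrestricted SEM. Two usually do, up to a permutation of the equations, if the input variances change while the network does not. This principle underlies identification through heteroskedasticity [2], separation of nonstationary sources [3], and causal discovery from shift interventions [4].

Shen, Baingana and Giannakis [1] brought the principle to topology inference. They stacked windowed covariances into a tensor and obtained identifiability conditions for a static network from Kruskal's theorem [5]. They also proposed a tracker for a network that changes between windows, but gave no identifiability result for that case. The gap cannot be closed by assuming that each node changes rarely. If $N$ nodes take turns, each can hold its links for $N$ windows while the topology changes at every step.

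This paper shows that the network as a whole never has to stand still. It suffices that each node hold its own incoming links for **two windows if its input variances are known, and three if they are not** (Theorem 1). Thus half of the nodes, or a third in the blind case, may rewire at every step. The change times are unknown, and the weights need not be sparse, acyclic, slowly varying or generic. Both holding times are optimal (Theorem 2).

The closest earlier results concern structural vector autoregressions with breaks. Bacchiocchi and Fanelli [6] and Bacchiocchi and Kitagawa [7] use the idea that coefficients shared by several regimes help identify all of them. They take the break dates and the shared coefficients as known, and give rank conditions for local identification. Regime-switching models such as [8] can use changes of variance within a regime. In source separation, the models of [9] keep one mixing or separating vector fixed over all blocks while the others vary. Causal discovery under changing mechanisms has been studied for a fixed acyclic graph [10], [11], and switched SEMs have been identified from observed inputs [12]. None of these works gives global identifiability from covariances under unknown, asynchronous changes.

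Section II states the problem, and Section III introduces the persistence conditions. Section IV contains the identifiability results, Section V treats tracking, and Section VI concludes. Supporting proofs are in the Appendix.

*Notation.* For a vector, $\mathrm{Diag}(\cdot)$ is the diagonal matrix with its entries, and for a matrix it is the diagonal part. Vectors $u,v$ are $R$-orthogonal if $u^\top Rv=0$. A statement holds for *generic* $\rho$ if it holds outside the zero set of a nonzero polynomial in $\rho$, and hence for almost all $\rho$.

## II. Preliminaries and Problem Statement

A network with $N\ge2$ nodes is observed over $M$ windows. In window $m$, the outputs $y_t$ and the inputs $x_t$ obey the noise-free dynamic SEM of [1],
$$y_t=A_my_t+B_mx_t. \tag{1}$$
The adjacency matrix $A_m$ has zero diagonal, and $[A_m]_{ij}\neq0$ represents an edge from $j$ to $i$. The matrix $B_m$ is diagonal, and its diagonal entries are taken positive because covariances do not reveal their signs. Two standard assumptions are made.

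**(as0)** Each matrix $I-A_m$ is invertible.

**(as1)** In window $m$ the inputs have zero mean, are uncorrelated, and have positive variances $\rho_m=(\rho_{m1},\dots,\rho_{mN})$.

Let $R_m$ be the output covariance in window $m$, and put $W_m:=B_m^{-1}(I-A_m)$. Then
$$W_mR_mW_m^\top=\mathrm{Diag}(\rho_m),\qquad A_m=I-\mathrm{Diag}(W_m)^{-1}W_m. \tag{2}$$
Row $i$ of $W_m$, written $w_{im}^\top$, describes the links entering node $i$.

A *model* will mean any sequence of invertible matrices $W_m$, together with an $M\times N$ array $\rho=(\rho_{mi})$ of positive variances. It is an SEM when every $W_m$ has a positive diagonal. The entries of $\rho$ are known on an index set $\Omega$, which may be complete, partial or empty. A model $(\{\hat W_m\},\hat\rho)$ is a *fit* if it yields the true covariances $R_1,\dots,R_M$ through (2) and $\hat\rho=\rho$ on $\Omega$.

**Problem statement:** Recover the matrices $A_m$ from $R_1,\dots,R_M$ and the known variances, with no information on which nodes change or when.

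One identity is used throughout. If $u=\sum_j\alpha_jw_{jm}$ and $v=\sum_j\beta_jw_{jm}$, then
$$u^\top R_mv=\sum_j\rho_{mj}\alpha_j\beta_j. \tag{3}$$
Call $S_m(u):=\{j:\alpha_j\ne0\}$ the *support* of $u$ in window $m$. Vectors with disjoint supports are $R_m$-orthogonal.

## III. Persistence Conditions and the Tensor Model

**Definition 1.** A *run* of node $i$ is a maximal interval of windows on which $w_{im}$ is constant. A run is *interior* if it contains neither window $1$ nor window $M$. Runs of different nodes are regarded as distinct.

**Definition 2.** A model is *admissible* if it satisfies the following two conditions.

**(as2)** Every interior run of every node $i$ either has length at least three, or equals $\{m,m+1\}$ with $(m,i),(m+1,i)\in\Omega$.

**(as3)** For each $m<M$, the $N$ ratios $\rho_{m+1,i}/\rho_{mi}$ are distinct.

Condition (as3) is the usual requirement for a static network [1], [2], applied to consecutive windows. It holds for generic $\rho$. When $\Omega$ is complete, every fit then inherits it.

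Inverting (2) gives $R_m^{-1}=\sum_i\rho_{mi}^{-1}w_{im}w_{im}^\top$. The tensor with slices $R_m^{-1}$ therefore has a parallel factor (PARAFAC) decomposition with one term per run. With $r$ row changes in total, there are $N+r$ terms. The Kruskal ranks are at most $N$, $N$ and $M$, so Kruskal's condition [5] forces $r<M/2$. The overcomplete methods of [13] require generic factors and reach about $2N$ terms.

In contrast, (as2) permits about $NM/2$ changes, or $NM/3$ when $\Omega$ is empty. Every tensor with symmetric $N\times N$ slices has a decomposition with at most $N(N+1)/2$ terms. Over a long horizon, the decomposition of interest is thus not even minimal, and its uniqueness needs a different argument.

## IV. Identifiability Results

### A. Global identifiability

**Theorem 1.** *Let $M\ge30N$, let $\Omega$ be arbitrary, and let $W_1,\dots,W_M$ be any invertible matrices. For generic $\rho$, every admissible fit satisfies*
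$$\hat W_m=\Pi_m\Lambda_mW_m,\qquad 3\le m\le M-2, \tag{4}$$
*with permutation matrices $\Pi_m$ and diagonal matrices $\Lambda_m$. If all variances of node $i$ are known, then also $\hat w_{im}=\pm w_{im}$ for these $m$.*

The idea is that a false fit has few free parameters. Its rows in one window, together with the covariances, locally determine its later rows. Yet its errors impose new conditions on the variances as time passes, and the initial freedom is eventually used up.

**Proof:** Three facts from semialgebraic geometry are used [14, Chs. 2, 6 and 7].

- Sets defined by polynomial inequalities and quantifiers are semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

*Step 1: A smooth family of false fits.* Suppose the theorem fails. By these facts there are an open ball $\mathcal O$ of arrays $\rho$ and a $C^1$ semialgebraic map that assigns to each $\rho\in\mathcal O$ an admissible fit violating the conclusion. There are finitely many patterns of runs and supports. After shrinking $\mathcal O$, the runs of the fit and all supports $S_m(\hat w_{im})$ are therefore constant on $\mathcal O$.

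In the rest of this proof and in Lemmas 1–3, a run means a run of the fit. Run $a$ has a node $i(a)$ and a vector $v_a(\rho)$. Let $\mathcal R_m$ be the set of the $N$ runs containing $m$. Their vectors form an $R_m$-orthogonal basis. Write $\hat\rho_{ma}:=\hat\rho_{m,i(a)}$.

Call $a$ *pinned* if the line spanned by $v_a(\rho)$ is constant on $\mathcal O$. Let $n_m$ be the number of runs in $\mathcal R_m$ that are not pinned.

If $n_m=0$, then $N$ fixed lines are pairwise $R_m$-orthogonal for an open set of $\rho_m$. By (3) their supports are pairwise disjoint, so each is a singleton. This is (4) for window $m$. The main task is therefore to prove that $n_m=0$ for $3\le m\le M-2$.

*Step 2: The conditions imposed by a window.* Fix a point of $\mathcal O$, at which all vectors and derivatives below are evaluated. By (2), the matrix
$$T_m:=\mathrm{Diag}(\hat\rho_m)^{-1/2}\,\hat W_mW_m^{-1}\,\mathrm{Diag}(\rho_m)^{1/2}$$
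is orthogonal. Index its rows by $\mathcal R_m$. The nonzero entries of row $a$ are in the positions $S_m(v_a)$.

For $m\ge3$ put $\mathcal U_m:=\mathcal R_{m-1}\cap\mathcal R_m$. A run in $\mathcal U_m$ is *old at $m$* if it contains $m-2$. It is *short at $m$* if it is interior and equals $\{m-1,m\}$. Let $\mathcal D_m$ be the space of all $\xi\in\mathbb R^N$ such that
$$[T_m\mathrm{Diag}(\xi)T_m^\top]_{ab}=0\quad\text{for } a \text{ old at } m \text{ and } b\in\mathcal U_m\setminus\{a\}, \tag{5}$$
$$[T_m\mathrm{Diag}(\xi)T_m^\top]_{aa}=\xi_{i(a)}\quad\text{for } a \text{ short at } m. \tag{6}$$
Let $c_m:=N-\dim\mathcal D_m$. The first lemma bounds the total number of these conditions by the freedom in a single window.

**Lemma 1.** *For $2\le k<M$, one has $\sum_{m=k+1}^Mc_m\le n_k(n_k-1)/2$.*

**Proof:** See Appendix A.

*Step 3: Unpinned runs create conditions.* A run $a$ that is old at $m$ is *exceptional at $m$* if $S_m(v_a)$ meets $S_m(v_b)$ for some other $b\in\mathcal U_m$. A run $a$ that is short at $m$ is *exceptional at $m$* if $|S_m(v_a)|\ge2$.

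**Lemma 2.** *For $3\le m\le M$, at most $2c_m$ old runs and at most $2c_m$ short runs are exceptional at $m$.*

**Proof:** See Appendix B.

**Lemma 3.** *For $3\le m\le M-1$, at most $4c_m+2c_{m+1}$ of the runs containing $m-1$, $m$ and $m+1$ are unpinned.*

**Proof:** See Appendix C.

Let $4\le m\le M-2$. A run in $\mathcal R_m$ either contains three consecutive windows centered at $m-1$, $m$ or $m+1$, or is short at $m$ or $m+1$. A short run that is not exceptional has a fixed singleton support, so it is pinned. Lemmas 2 and 3 therefore give
$$n_m\le4c_{m-1}+8c_m+8c_{m+1}+2c_{m+2}.$$
Summing over $m$ and applying Lemma 1 yields
$$\sum_{m=k+2}^{M-2}n_m\le22\sum_{m=k+1}^Mc_m\le11\,n_k^2,\qquad 2\le k\le M-4. \tag{7}$$

*Step 4: All runs are pinned away from the boundary.* Put $K:=25N+3$, so that $K\le M-7$. Suppose that $n_m\ge1$ for all $2\le m\le K$, and let $z_j:=n_{K-j}$ for $0\le j\le25N+1$.

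Then $z_j\ge j/25$. This is clear for $j\le25$. For $j\ge26$, inequality (7) and induction give
$$11z_j^2\ge\sum_{l=0}^{j-2}z_l\ge\frac{(j-1)(j-2)}{50}\ge\frac{0.88\,j^2}{50}=11\Big(\frac{j}{25}\Big)^2.$$
In particular $z_{25N+1}>N$, which is impossible.

Hence $n_k=0$ for some $2\le k\le K$, and (7) gives $n_{M-3}=n_{M-2}=0$. Admissibility and the definition of a pinned run are symmetric under reversal of time. The reversed form of (7), started at window $M-2$, reads
$$\sum_{m=3}^{M-4}n_m\le11\,n_{M-2}^2=0.$$
Thus $n_m=0$ for $3\le m\le M-2$, and (4) holds throughout $\mathcal O$.

*Step 5: Labels.* Suppose all variances of node $i$ are known, and let $3\le m\le M-2$. The run of $i$ containing $m$ also contains an adjacent window $l$, and its line is spanned by a fixed vector $v$. On $\mathcal O$,
$$\frac{v^\top R_mv}{\rho_{mi}}=\frac{v^\top R_lv}{\rho_{li}}.$$
The right side does not depend on $\rho_m$, so (3) forces $S_m(v)=\{i\}$. The known variance fixes the scale, which gives $\hat w_{im}=\pm w_{im}$.

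The selected fits therefore satisfy the whole conclusion, a contradiction. ∎

**Corollary 1.** *Let $M\ge30N$. For every sequence $\{A_m,B_m\}$ and generic $\rho$, every admissible SEM fit satisfies $\hat A_m=A_m$ for $3\le m\le M-2$ in each of the following cases:*

*(i) $\Omega$ is complete;*

*(ii) $\Omega$ is arbitrary, possibly empty, and in both $A_m$ and $\hat A_m$ the weights along every directed cycle have a product of modulus less than one.*

**Proof:** Case (i) follows from (2) and the last claim of Theorem 1. The condition in (ii), and its use to fix the permutation, are due to [4]. It says that the identity is the only permutation $\sigma$ maximizing $\prod_i|[W_m]_{\sigma(i)i}|$, and likewise for $\hat W_m$. Scaling the rows does not change the maximizer, so $\Pi_m=I$. Formula (2) then removes $\Lambda_m$. ∎

**Corollary 2.** *Theorem 1 also holds for mixing models $R_m=H_m\mathrm{Diag}(\rho_m)H_m^\top$ with invertible $H_m$, when the runs and the conclusion refer to the columns of $H_m$.*

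**Proof:** The model is equivalent to $H_m^\top R_m^{-1}H_m=\mathrm{Diag}(\rho_m)^{-1}$. Apply the theorem to $H_m^\top$ and the reciprocal variances. ∎

Corollary 2 covers sources that move at different unknown times, as well as asynchronous breaks in the impact matrix of a structural autoregression.

**Remark 1.** Theorem 1 does not assume that the true model is admissible. The persistence condition can therefore be checked against the covariances: for generic variances, either no admissible fit exists, or every admissible fit satisfies (4). Some loss at the boundary is unavoidable, because all nodes may change just after window $1$ or just before window $M$.

### B. Sharpness

Let $\mathcal S_0$ and $\mathcal S_1$ be disjoint nonempty sets of nodes, with union $\mathcal S$. Call a model *two-phase* on $\mathcal S$ if, for each $l<M$, the nodes in $\mathcal S_{l\bmod2}$ have the same rows in windows $l$ and $l+1$. Their interior runs then have length at least two. Every static network is two-phase. A fit is *wrong* in window $m$ if $\hat W_m$ is not of the form $\Pi\Lambda W_m$.

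**Theorem 2.** *In each case below there is a continuum of the stated fits, arbitrarily close to the true model.*

*(a) One window is not enough. If two nodes both have the run $\{m\}$, then for every $\rho$ and $\Omega$ there are fits with the same runs and variances that are wrong in window $m$.*

*(b) Two windows are not enough without known variances. Let the true model satisfy (as3) and be two-phase on $\mathcal S$, with no variance of a node in $\mathcal S$ known. Suppose the rows of $\mathcal S$ span the same subspace in all windows, as they do if they are constant or if $\mathcal S$ contains every node. Then, for every $M$, there are two-phase fits that satisfy (as3), keep all rows outside $\mathcal S$, and are wrong in every window.*

*(c) A linear horizon is needed. If $\Omega$ is complete and $M\le N/2$, there are a sequence $\{A_m,B_m\}$ satisfying (as2) and a nonempty open set of $\rho$ for which there are admissible fits that are wrong in every window.*

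**Proof:** See Appendix D.

A fit close to a true SEM is itself an SEM, and it obeys the cycle condition whenever the truth does. That condition therefore does not remove these ambiguities.

### C. Local identifiability in the blind case

When every interior run lasts at least three windows, the long horizon serves only to exclude distant fits.

**Proposition 1.** *Let $\Omega=\varnothing$ and $M\ge4$, and let $\{W_m\}$ satisfy (as2). For generic $\rho$, every admissible fit sufficiently close to the truth satisfies $\hat W_m=\Lambda_mW_m$, with $\Lambda_m$ diagonal, for $2\le m\le M-1$.*

**Proof:** See Appendix E.

## V. Tracking Rewiring Networks

Let $\Omega$ be complete. Once the network is known in one window, it can be followed exactly with a delay of one window.

**Algorithm 1: Tracking with known variances**

**Input:** $W_k$, the covariances $R_m$, and $\rho$. For $m=k,\dots,M-2$:

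- **S1. Detection.** Let $\mathcal C:=\{i:w_{im}^\top R_{m+1}w_{im}\ne\rho_{m+1,i}\}$. Keep the rows of all nodes outside $\mathcal C$.
- **S2. Span of the new rows.** Let the columns of $Z$ be a basis of the $R_{m+1}$-orthogonal complement of the kept rows.
- **S3. Separation.** For each $i\in\mathcal C$, find $u\ne0$ with
$$Z^\top R_{m+2}Zu=\frac{\rho_{m+2,i}}{\rho_{m+1,i}}\,Z^\top R_{m+1}Zu.$$
Let $w_{i,m+1}$ be the multiple $w$ of $Zu$ that has a positive $i$th entry and satisfies $w^\top R_{m+1}w=\rho_{m+1,i}$.
- **S4. Topology.** Compute $A_{m+1}$ from (2).

**Proposition 2.** *For every SEM sequence satisfying (as2) and generic $\rho$, Algorithm 1 returns $A_{k+1},\dots,A_{M-1}$ exactly. Each step uses $O(N^3)$ arithmetic operations and one symmetric generalized eigendecomposition.*

**Proof:** By (3), $w_{im}^\top R_{m+1}w_{im}$ is a linear form in $\rho_{m+1}$. It equals $\rho_{m+1,i}$ identically if and only if $w_{im}=\pm w_{i,m+1}$, and the positive diagonals exclude the minus sign. For generic $\rho$, the set $\mathcal C$ thus consists exactly of the nodes that change.

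Their new rows form a basis of the range of $Z$. By (as2) these rows persist in window $m+2$, so they are orthogonal for both $R_{m+1}$ and $R_{m+2}$. They are therefore given by the generalized eigenvectors in S3, whose eigenvalues are distinct by (as3). ∎

**Remark 2 (Initialization).** If two consecutive windows share the same $W_m$, step S3 with $Z=I$, applied to all nodes, supplies it. Otherwise Theorem 1 shows that $W_k$ is determined by the data for $3\le k\le M-2$, provided $M\ge30N$. No efficient way to compute it is claimed in that case.

**Remark 3 (Sample covariances).** Suppose $M\ge30N$, the truth satisfies (as2), $\rho$ is generic, and the estimates $\tilde R_m$ converge to $R_m$. Minimize
$$\sum_m\big\|\hat W_m\tilde R_m\hat W_m^\top-\mathrm{Diag}(\rho_m)\big\|_F^2$$
over all matrix sequences satisfying (as2). This feasible set is a finite union of subspaces, and hence closed. The minimum tends to zero and the minimizers are bounded, so each limit point is an admissible fit. By Theorem 1, the resulting estimates of $A_3,\dots,A_{M-2}$ are consistent.

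## VI. Conclusions

Identification from changing variances does not require a static network. It is enough that each node keep its incoming links for two windows when its input variances are known, or for three when they are not, and these numbers cannot be reduced. The guarantee is global, holds for arbitrary directed graphs and weights, and needs no knowledge of the change times. With known variances, the worst-case number of windows is of order $N$.

Two questions are left open. One is the shortest horizon that guarantees global identifiability in the blind case. The other is whether the first window can be computed in polynomial time when the network changes at every step.

## Appendix

### A. Proof of Lemma 1

A *direction* $\delta\in\mathbb R^{M\times N}$, with rows $\delta_m$, is the perturbation $\dot\rho_{mi}=\rho_{mi}\delta_{mi}$. Dots denote derivatives in this direction, and they are linear in $\delta$. By (3),
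$$v_a^\top\dot R_mv_b=\sqrt{\hat\rho_{ma}\hat\rho_{mb}}\;[T_m\mathrm{Diag}(\delta_m)T_m^\top]_{ab},\qquad a,b\in\mathcal R_m. \tag{8}$$
Say that $\delta$ *freezes* run $a$ if $\dot v_a\in\mathrm{span}(v_a)$. For $m\ge k$, let $\mathcal V_m$ be the space of directions that freeze all runs in $\mathcal R_k$ and satisfy $\delta_1=\dots=\delta_m=0$.

Suppose $\delta_k=0$, and expand $\dot v_a=\sum_{b\in\mathcal R_k}Y_{ab}v_b$ for $a\in\mathcal R_k$. Differentiating $v_a^\top R_kv_b=0$ gives $Y_{ab}\hat\rho_{kb}+Y_{ba}\hat\rho_{ka}=0$ for $a\ne b$. Both coefficients vanish if $a$ or $b$ is pinned. Freezing $\mathcal R_k$ thus requires at most one linear condition for each pair of unpinned runs, and
$$\dim\mathcal V_k\ge N(M-k)-n_k(n_k-1)/2. \tag{9}$$

The following claim is proved by induction on $m\ge k$.

*Every $\delta\in\mathcal V_m$ freezes the runs of $\mathcal R_m$ that start before $m$. For each run $a$ that starts at $m$, $\dot v_a$ lies in the span of the vectors of the runs that start at $m$.*

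The case $m=k$ holds by definition. Let $m>k$ and $\delta\in\mathcal V_{m-1}$, and let $\mathcal P$ be the set of runs starting at $m-1$. Since $2\le m-1<M$, condition (as2) shows that all of them contain $m$. Hence $\mathcal U_m$ consists of $\mathcal P$ and the runs that are old at $m$. By induction the old runs are frozen, and
$$\dot v_a=\sum_{b\in\mathcal P}Y_{ab}v_b,\qquad a\in\mathcal P.$$

Differentiate $v_a^\top R_mv_b=0$ for $a$ old and $b\in\mathcal U_m\setminus\{a\}$. The terms with $\dot v_a$ and $\dot v_b$ vanish by orthogonality, so $v_a^\top\dot R_mv_b=0$. By (8), $\delta_m$ satisfies (5).

If $a$ is short at $m$, then $a\in\mathcal P$, and $v_a^\top R_lv_a=\rho_{l,i(a)}$ on $\mathcal O$ for $l=m-1$ and $l=m$. Differentiating at $l=m-1$, where $\delta_{m-1}=0$, gives $Y_{aa}=0$. Differentiating at $l=m$ then gives (6). Therefore
$$\delta\in\mathcal V_{m-1}\ \Longrightarrow\ \delta_m\in\mathcal D_m. \tag{10}$$

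Now suppose also that $\delta_m=0$. For distinct $a,b\in\mathcal P$,
$$Y_{ab}\hat\rho_{lb}+Y_{ba}\hat\rho_{la}=0,\qquad l=m-1,\ m.$$
By (as3) this system is nonsingular, so $Y_{ab}=0$ and all of $\mathcal U_m$ is frozen. If $a$ starts at $m$, differentiating its orthogonality relations gives $\dot v_a^\top R_mv_b=0$ for all $b\in\mathcal U_m$. Hence $\dot v_a$ lies in the span of the vectors of the runs starting at $m$. This completes the induction.

The map $\delta\mapsto\delta_m$ on $\mathcal V_{m-1}$ has kernel $\mathcal V_m$. By (10), $\dim\mathcal V_{m-1}-\dim\mathcal V_m\le N-c_m$. Since $\mathcal V_M=\{0\}$, summing gives
$$\dim\mathcal V_k\le N(M-k)-\sum_{m>k}c_m.$$
Comparison with (9) proves the lemma. ∎

### B. Proof of Lemma 2

*Short runs.* Index the rows of $T=T_m$ by nodes, and let $\mathcal X$ be the set of nodes of the exceptional short runs. For $i\in\mathcal X$, equation (6) reads $\xi_i-\sum_jT_{ij}^2\xi_j=0$. Row $i$ is a unit vector with at least two nonzero entries, so $T_{ii}^2<1$. Divide the equation by $1-T_{ii}^2$.

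The $\mathcal X\times\mathcal X$ submatrix of the resulting system has unit diagonal, and its absolute row sums are at most $2$. Its trace is $|\mathcal X|$ and its eigenvalues have modulus at most $2$. Its rank is therefore at least $|\mathcal X|/2$, which gives $c_m\ge|\mathcal X|/2$.

*Old runs.* Now let $\mathcal X$ be the set of exceptional old runs. Let $t_1,\dots,t_N$ be the columns of $T_m$ restricted to the rows $\mathcal U_m$, so that $\sum_jt_jt_j^\top=I$. Call $t_j$ *mixed* if it has at least two nonzero entries.

The other columns contribute a diagonal matrix to this sum, so the sum over the mixed columns is diagonal too. Its $(a,a)$ entry is positive for $a\in\mathcal X$. Hence the coordinate vector $e_a$ lies in the span of the mixed columns. Choose a basis $\{t_j\}_{j\in J}$ of that span from the mixed columns, and write
$$e_a=\sum_{j\in J}\gamma_{aj}t_j,\qquad a\in\mathcal X.$$
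For each $a$, at least two of the coefficients $\gamma_{aj}$ are nonzero.

Let $\mathcal D'$ consist of the vectors of $\mathcal D_m$ supported on $J$. Then $\dim\mathcal D'\ge|J|-c_m$. By (5), each $\xi\in\mathcal D'$ satisfies $\sum_{j\in J}\xi_jt_jt_j^\top e_a=\lambda_a(\xi)e_a$ for a linear functional $\lambda_a$. Comparing coefficients gives
$$\xi_j\,t_j(a)=\lambda_a(\xi)\,\gamma_{aj},\qquad j\in J,\ a\in\mathcal X. \tag{11}$$

Let $J'$ be the set of $j\in J$ with $t_j(a)\neq0$ for some $a\in\mathcal X$. The chosen columns have rank $|\mathcal X|$ on the rows $\mathcal X$, so $|J'|\ge|\mathcal X|$.

Suppose that $j\in J'$ and that the coordinate $\xi_j$ is not identically zero on $\mathcal D'$. Choose $a\in\mathcal X$ with $t_j(a)\ne0$. By (11), $\lambda_a$ is nonzero and $\xi_j$ is a nonzero multiple of it. Choose $j'\ne j$ with $\gamma_{aj'}\ne0$. Then (11) shows that $j'\in J'$ and that $\xi_{j'}$ is also a nonzero multiple of $\lambda_a$.

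Thus, on $\mathcal D'$, every coordinate indexed by $J'$ either vanishes or is a nonzero multiple of another such coordinate. These coordinates span a space of dimension at most $|J'|/2$, so $\dim\mathcal D'\le|J|-|J'|/2$. It follows that $c_m\ge|J'|/2\ge|\mathcal X|/2$. ∎

### C. Proof of Lemma 3

Let $\mathcal T$ be the set of runs containing $m-1$, $m$ and $m+1$. Define
$$F:=\mathrm{span}\Big\{w_{jm}:j\in\bigcup_{a\in\mathcal T}S_m(v_a)\Big\},$$
$$F_a:=F\cap\mathrm{span}\{w_{j,m+1}:j\in S_{m+1}(v_a)\},\qquad a\in\mathcal T.$$
These subspaces do not depend on $\rho$, and $v_a(\rho)\in F_a$ throughout $\mathcal O$. Hence $\dim F_a\ge2$ whenever $a$ is unpinned.

Since $3\le m\le M-1$, every run $b$ ending at $m$ is old or short at $m$. If $b$ is not exceptional at $m$, its support in window $m$ is disjoint from those of the runs in $\mathcal T$. For an old run this is the definition. For a short run it follows from (3), because its support is a singleton and $v_b$ is $R_m$-orthogonal to the vectors of those runs. In both cases $v_b$ is $R_m$-orthogonal to $F$.

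Let $\mathcal Q$ be the set of runs that end at $m$ and are exceptional at $m$. Lemma 2 gives $|\mathcal Q|\le4c_m$. Expanding in the orthogonal basis indexed by $\mathcal R_m$ shows that
$$F\subseteq E:=\mathrm{span}\{v_b:b\in\mathcal U_{m+1}\cup\mathcal Q\}.$$

Every run in $\mathcal T$ is old at $m+1$. Set aside the at most $2c_{m+1}$ that are exceptional there. For each remaining unpinned run $a$, choose a nonzero $f_a\in F_a$ that is $R_{m+1}$-orthogonal to $v_a$.

The support of $f_a$ in window $m+1$ lies in $S_{m+1}(v_a)$, which is disjoint from the supports of all other runs in $\mathcal U_{m+1}$. The vectors $f_a$ are therefore linearly independent, and each is $R_{m+1}$-orthogonal to every $v_b$ with $b\in\mathcal U_{m+1}$. The vectors of $E$ with this orthogonality property form a space of dimension $|\mathcal Q|$. There are thus at most $4c_m$ remaining unpinned runs. ∎

### D. Proof of Theorem 2

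*(a)* For the two nodes $i$ and $j$, the vectors $w_{im}/\sqrt{\rho_{mi}}$ and $w_{jm}/\sqrt{\rho_{mj}}$ are $R_m$-orthonormal. Rotate them within their span by a small nonzero angle, and restore their scales. This preserves (2), the variances and the runs.

*(b)* Let $E$ be the common span of the rows of $\mathcal S$. For $0\le l\le M$, let $P_l$ be the span of the rows of $\mathcal S_{l\bmod2}$ in those of the windows $l$ and $l+1$ that exist. Then $P_m$ is the $R_m$-orthogonal complement of $P_{m-1}$ in $E$.

Choose any subspace $\hat P_0\subset E$ near $P_0$ and of the same dimension. Such subspaces form a manifold of dimension $|\mathcal S_0||\mathcal S_1|$. Define $\hat P_m$ recursively as the $R_m$-orthogonal complement of $\hat P_{m-1}$ in $E$.

For $1\le l<M$, choose a basis of $\hat P_l$ that is orthogonal for both $R_l$ and $R_{l+1}$. By (as3) the generalized eigenvalues are simple, so this basis can be chosen smoothly and close to the true rows. For $l=0$ and $l=M$, choose nearby bases that are orthogonal for $R_1$ and $R_M$, respectively.

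Assign the basis of $\hat P_l$ to $\mathcal S_{l\bmod2}$ in windows $l$ and $l+1$. Keep all other rows, which are $R_m$-orthogonal to $E$, and define $\hat\rho$ by (2). The result is a two-phase fit, and it satisfies (as3) by continuity.

Taking orthogonal complements is injective, so $\hat P_0\ne P_0$ implies $\hat P_m\ne P_m$ for all $m$. Near the truth, a relation $\hat W_m=\Pi\Lambda W_m$ would force $\Pi=I$, and hence $\hat P_m=P_m$. The fit is therefore wrong in every window.

*(c)* Split all nodes into sets of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. For a two-phase SEM $\theta$ satisfying (as3), carry out the construction in (b), ignoring $\Omega$ for the moment. Let $g(\hat P_0)$ list the ratios $\hat\rho_{l+1,i}/\hat\rho_{li}$ for $1\le l<M$ and $i\in\mathcal S_{l\bmod2}$.

If $g(\hat P_0)=g(P_0)$, rescaling the basis vectors gives $\hat\rho=\rho$, and hence an admissible fit. The map $g$ has at most $(M-1)\lceil N/2\rceil$ components. This is smaller than the dimension $\lfloor N/2\rfloor\lceil N/2\rceil$ of its domain.

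Let $r(\theta)$ be the rank of the derivative of $g$ at $P_0$. The models $\theta$ that maximize $r$ form a nonempty open set. Take $\theta$ in this set. The rank at a nearby $\hat P_0$ equals $r(\hat\theta)$, where $\hat\theta$ is the model constructed from $\hat P_0$, because $\hat\theta$ has the same covariances as $\theta$. The rank is thus locally constant.

By the constant rank theorem, the level set of $g$ through $P_0$ has positive dimension. Its other points give admissible fits that are wrong in every window. Fixing the matrices of one such $\theta$ leaves a nonempty open set of $\rho$ with this property. ∎

### E. Proof of Proposition 1

It suffices to consider four consecutive windows, renumbered $1$ to $4$, and to identify the rows in windows $2$ and $3$. Fix one of the finitely many run patterns of the fit. A fit near the truth changes wherever the truth does, so each of its runs $a$ has a single true vector $w_a$.

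By (as2), none of the runs restricted to these windows equals $\{2\}$, $\{3\}$ or $\{2,3\}$. Those of length at least two have the types $12$, $13$, $14$, $24$ and $34$, named by their first and last windows. They include all runs that meet windows $2$ and $3$.

Linearize the orthogonality equations among these runs at the true vectors. Let $Y^m_{ab}$ be the coefficient of $w_b$ when the perturbation $\dot v_a$ is expanded in the true basis of window $m$. The linearized equations are
$$Y^m_{ab}\rho_{mb}+Y^m_{ba}\rho_{ma}=0,\qquad a\ne b. \tag{12}$$
If they force $\dot v_a\in\mathrm{span}(w_a)$ for every $a$, then the true lines are an isolated solution. This is a full-rank condition on a matrix that is polynomial in $\rho$, so it is enough to verify it for one $\rho$.

Order the runs in each window, and let $\rho_{ma}/\rho_{mb}\to0$ whenever $a\succ b$. After scaling, (12) tends to the system $Y^m_{ab}=0$ for $a\succ b$. It suffices to show that this limiting system has full rank. Order the types as follows.

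| Window | Order |
|---|---|
| 1 | $12\succ13\succ14$ |
| 2 | $13\succ14\succ12\succ24$ |
| 3 | $24\succ14\succ34\succ13$ |
| 4 | $34\succ24\succ14$ |

Within a type, order the runs by node index in odd windows and in reverse in even windows.

Window $2$ confines the perturbations of type $13$ to the span of type $13$, and window $3$ does the same for type $24$. A perturbation of type $14$ lies in the span of types $13$ and $14$, and also in the span of types $24$ and $14$. All these vectors belong to the basis of window $2$, so the perturbation lies in the span of type $14$.

For type $12$, window $2$ removes the components of type $24$, and window $1$ then removes those of types $13$ and $14$. Type $34$ is symmetric.

Each perturbation thus lies in the span of its own type. The opposite orders in two consecutive windows remove all its remaining components except the one along $w_a$. ∎

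## References

[1] Y. Shen, B. Baingana, and G. B. Giannakis, "Tensor decompositions for identifying directed graph topologies and tracking dynamic networks," arXiv:1610.08189, 2016.

[2] R. Rigobon, "Identification through heteroskedasticity," *Rev. Econ. Stat.*, vol. 85, no. 4, pp. 777–792, 2003.

[3] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, vol. 49, no. 9, pp. 1837–1848, 2001.

[4] D. Rothenhäusler, C. Heinze, J. Peters, and N. Meinshausen, "backShift: Learning causal cyclic graphs from unknown shift interventions," in *Proc. NIPS*, 2015, arXiv:1506.02494.

[5] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, no. 2, pp. 95–138, 1977.

[6] E. Bacchiocchi and L. Fanelli, "Identification in structural vector autoregressive models with structural changes, with an application to US monetary policy," *Oxford Bull. Econ. Stat.*, vol. 77, no. 6, pp. 761–779, 2015.

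[7] E. Bacchiocchi and T. Kitagawa, "SVARs with breaks: Identification and inference," arXiv:2405.04973, 2024.

[8] A. Camehl and T. Woźniak, "Time-varying identification of structural vector autoregressions," arXiv:2502.19659, 2025.

[9] V. Kautský, Z. Koldovský, P. Tichavský, and V. Zarzoso, "Cramér-Rao bounds for complex-valued independent component extraction: Determined and piecewise determined mixing models," arXiv:1907.08790, 2019.

[10] B. Huang, K. Zhang, M. Gong, and C. Glymour, "Causal discovery and forecasting in nonstationary environments with state-space models," in *Proc. ICML*, 2019, arXiv:1905.10857.

[11] R. Perry, J. von Kügelgen, and B. Schölkopf, "Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis," in *Proc. NeurIPS*, 2022.

[12] B. Baingana and G. B. Giannakis, "Tracking switched dynamic network topologies from information cascades," arXiv:1606.08882, 2016.

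[13] P. K. Kothari, A. Moitra, and A. S. Wein, "Overcomplete tensor decomposition via Koszul-Young flattenings," arXiv:2411.14344, 2024.

[14] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
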